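\documentclass{article}
\usepackage{amsmath,amssymb}

\title{Identifiability of a Coalescent-based Population Tree from Pairs of Lineages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
RoyChoudhury proved that the coalescent-based population tree model of Nielsen et al.\ is identifiable when at least two lineages are sampled from each population and the root distribution is identifiable. We give a short proof. The probability that two lineages carry different alleles is a constant times $e^{-d}$, where $d$ is the length of the path that they share on the way to the root. The constant is the largest of these probabilities, so their logarithms give the rooted tree and all its branch-lengths. The root distribution is recovered afterwards, and it need not be identifiable from two lineages alone.
\end{abstract}

\section{Introduction}

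A rooted population tree records how present-day populations, the tips, arose from one ancestral population, the root. Its topology gives the order of the splits, and its branch-lengths measure genetic drift. In the model of \cite{nea98,rea08}, drift on each branch is described by Kingman's coalescent \cite{k82}. The model is identifiable if the distribution of the sampled alleles at one locus determines the topology, the branch-lengths and the parameter of the allele distribution at the root.

Identifiability was proved by RoyChoudhury \cite{r14}, whose proof is the only one we know of. It sorts the two-tip subtrees into two types, according to whether they contain the root. For the first type it finds the root parameter, computes the probability of a three-lineage pattern from the transition formulae of the model, and solves for a branch-length. The second type is reduced to the first with the help of a third population. Here we use a single identity for two lineages, which holds for every pair of tips. It requires no transition formula, no division into cases and no prior knowledge of the root parameter.

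The ingredients are known. The identity is the classical decay of heterozygosity under drift, which underlies the logarithmic coancestry distance of \cite{rwc83}; see also \cite{s91,wg17}. Shared path lengths appear as covariances in the Gaussian approximation of \cite{pp12}, and heterozygosities are used in \cite{lea13} to root a tree and express its lengths in units of drift. Taking the least related pair as a baseline is a device used in kinship estimation by \cite{os21}. That the depths of common ancestors determine a rooted tree is proved in \cite{cea13}. Our contribution is to observe that these ideas together prove the theorem of \cite{r14}. Every step is proved below.

\section{The model}
\label{sec:model}

A population tree is a triple $T=(\Lambda,\Psi,\theta)$. The topology $\Lambda$ is a rooted tree with tips $1,\dots,P$, where $P\ge2$, in which each non-tip node has two or more children. The vector $\Psi$ lists the branch-lengths, which are finite. A branch ending at a tip may have length zero. All other branches have positive length, since an internal branch of length zero is represented by a multifurcation. The \emph{depth} of a node is its distance from the root. For tips $a$ and $b$, let $a\wedge b$ be their most recent common ancestor, with $a\wedge a=a$, and let $d_{ab}$ be the depth of $a\wedge b$.

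We sample $N_a$ lineages at tip $a$, and $N=\sum_a N_a$ in all. The lineages are followed up the tree, and are pooled where branches meet. Within a branch, each pair of lineages present merges at rate $1$. If $n$ lineages reach the root, their allele-types are drawn from an exchangeable distribution $\mu_n$ on $\{0,1\}^n$, independently of the rest of the genealogy. Each sampled lineage inherits the type of its ancestor at the root. We observe the count $R_a$ of allele `1' at each tip $a$. Lineages from one tip are exchangeable, so the distribution of $(R_1,\dots,R_P)$ determines that of the $N$ individual types.

The family $(\mu_1,\dots,\mu_N)$ is the \emph{root distribution}. It depends on $\theta$, and it is \emph{identifiable} if different values of $\theta$ give different families. It has two standing properties.
\begin{itemize}
\item[(i)] It describes sampling from one population: any $k$ coordinates of a draw from $\mu_n$ have distribution $\mu_k$.
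\item[(ii)] That population can be polymorphic: $h=\mu_2(0,1)+\mu_2(1,0)>0$.
\end{itemize}
Both hold for the Beta-Binomial distribution of \cite{rea08}, and for sampling at any fixed or random allele frequency that lies in $(0,1)$ with positive probability. Both are used without comment in \cite{r14}, and the theorem is false if either is dropped (see Section \ref{sec:disc}).

In \cite{r14} this process is written in terms of counts. To see that the descriptions agree, note that the number of lineages in a branch falls from $j$ to $j-1$ at rate $j(j-1)/2$, and that these numbers add at nodes. This gives Eqs.\ (1) and (2) of that paper. Now relabel the lineages uniformly at random after each pooling and each merger, and read the process downward, given the numbers of lineages. A pooling becomes a uniformly random split, and a merger becomes the duplication of a uniformly chosen lineage. These are the hypergeometric and P\'olya urn steps in its Eqs.\ (4) and (5). We will not need those formulae.

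\section{Identifiability}

\noindent\textbf{Theorem}
In the model of Section \ref{sec:model}, let $N_a\ge2$ for every tip $a$, and let the root distribution be identifiable. Then the distribution of the allele-counts at the tips determines $\Lambda$, $\Psi$ and $\theta$.

\medskip
We recover the tree first and the root distribution second.

\subsection{Identifiability of the topology and branch-lengths}

For tips $a$ and $b$, possibly equal, take two distinct sampled lineages, one from $a$ and one from $b$. Let $H_{ab}$ be the probability that their types differ. It is determined by the distribution of the data.

\medskip
\noindent\textbf{Proposition 1}
For all tips $a$ and $b$,
\begin{equation}
d_{ab}=\log\frac{\max_{u,v}H_{uv}}{H_{ab}},
\label{eq:depth}
\end{equation}
and these numbers determine $\Lambda$ and $\Psi$.

\medskip
\noindent\textbf{Proof}
The two lineages occupy the same branch exactly along the path from $a\wedge b$ to the root. There they merge at rate $1$, whichever other lineages they have joined. So they reach the root separately with probability $e^{-d_{ab}}$. If they merge, their types agree. If they do not, their types differ with probability $h$, by (i). Hence
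\begin{equation}
H_{ab}=h\,e^{-d_{ab}}.
\label{eq:pair}
\end{equation}
Tips below different children of the root have $d_{uv}=0$, so $\max_{u,v}H_{uv}=h$. As $h>0$, Eq.\ (\ref{eq:depth}) follows.

Now let $a\ne b$, and let $c$ be any tip. Both $a\wedge b$ and $a\wedge c$ lie on the path from the root to $a$, and $c$ descends from $a\wedge b$ exactly when $a\wedge c$ is at or below $a\wedge b$. The branches above $a\wedge b$ have positive length, so the set of tips below $a\wedge b$ is
\[
C_{ab}=\{c: d_{ac}\ge d_{ab}\}.
\]
Every non-tip node has at least two children. It is therefore of the form $a\wedge b$ with $a\neq b$, and distinct nodes have distinct sets of tips. Thus $\Lambda$ is the collection of the sets $C_{ab}$ and the singletons $\{a\}$, ordered by inclusion. The node $C_{ab}$ has depth $d_{ab}$, the tip $a$ has depth $d_{aa}$, and the length of a branch is the difference between the depths of its ends. \hfill$\square$

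\subsection{Identifiability of the root parameter}

Two lineages from different tips with $d_{ab}=0$ never merge, so their types have distribution $\mu_2$. This already finishes the proof when $\mu_2$ determines $\theta$, which is how the hypothesis on the root distribution is used in \cite{r14}. The next proposition covers every identifiable root distribution.

\medskip
\noindent\textbf{Proposition 2}
The distribution of the data, together with $\Lambda$ and $\Psi$, determines $\mu_1,\dots,\mu_N$.

\medskip
\noindent\textbf{Proof}
Let $1\le k\le N$, and suppose that $\mu_j$ is known for all $j<k$. Fix $k$ sampled lineages, let $X\in\{0,1\}^k$ be their types, and let $\Pi$ be their partition according to their ancestors at the root. The distribution of $\Pi$ is determined by $\Lambda$ and $\Psi$. The partition $\pi_0$ into singletons has positive probability, because the branch-lengths are finite. Given a partition with $j$ blocks, the types of the blocks have distribution $\mu_j$, by (i). Therefore
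\[
\Pr(X=x)=\Pr(\Pi=\pi_0)\,\mu_k(x)+\sum_{\pi\ne\pi_0}\Pr(\Pi=\pi)\Pr(X=x\mid\Pi=\pi).
\]
Each partition in the sum has fewer than $k$ blocks, so the sum is known (it is empty when $k=1$). The equation thus determines $\mu_k(x)$, and the claim follows by induction. \hfill$\square$

\medskip
An identifiable root distribution determines $\theta$, so the two propositions prove the theorem.

\section{Discussions}
\label{sec:disc}

The rooted tree is given by the explicit formula (\ref{eq:depth}), which is the same for every root distribution. Multifurcations are allowed, and no molecular clock is assumed. The second lineage at tip $a$ serves only to find $d_{aa}$, since $a$ always belongs to $C_{ab}$ and the maximum in (\ref{eq:depth}) is attained with $u\ne v$. Hence one lineage per tip identifies the topology and the internal branch-lengths. The length of the branch ending at $a$ does require $N_a\ge2$, as a single lineage has nothing to merge with on that branch.

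Finally, properties (i) and (ii) do not narrow the result of \cite{r14}. Property (i) is used there when the root distribution is applied to the ancestors of a subsample. To see that it cannot be dropped, take two tips with two lineages each and branch-lengths $\tau_1,\tau_2$. Let the $n$ types at the root be independent Bernoulli$(\theta)$ variables if $n\le2$, and all `0' if $n\ge3$, where $0<\theta<1$. This root distribution is identifiable and satisfies (ii). However, the distribution of the data depends on the branch-lengths only through $(1-e^{-\tau_1})(1-e^{-\tau_2})$.

Property (ii) is used in deriving Eq.\ (9) of \cite{r14}. That step divides by $\mu_2(0,1)-\mu_3(0,0,1)=\mu_3(1,0,1)$, which vanishes if $h=0$. To see that (ii) cannot be dropped, let the types at the root be all `1' with probability $\theta$ and all `0' otherwise. This root distribution is identifiable and satisfies (i), but every tree then gives the same distribution of the data.

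\end{document}
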